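\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,url}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bldG}{\boldsymbol{G}}
\DeclareMathOperator{\im}{im}

\title{\bf The Asymptotic Length of Binary Functional Batch Codes
with Fixed Locality at Noncritical Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional batch code with locality $r$ stores $k$ information symbols so that any $t$ linear combinations of them can be read from disjoint sets of at most $r$ coded symbols each. For fixed $r\ge2$ and $k\to\infty$, we determine the minimum length of a binary linear code of this kind up to a factor $1+o(1)$, except when $t$ has one of the $r-2$ critical orders $2^{k/j}$, $2\le j\le r-1$. For $r=2$, no batch size is excluded. If $t=o(2^{k/(r-1)})$, in particular if $t$ is fixed, the minimum length is $(1+o(1))(r!\,t\,2^k)^{1/r}$. For $r\ge3$, this formula holds in no larger range. At the critical orders, we determine the length only up to a factor depending on $r$.
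\end{abstract}

\section{Introduction}

Batch codes~\cite{IKOS} allow a distributed storage system to answer several queries at once without accessing any server twice. In a functional batch code~\cite{ZEY}, a query may be any linear combination of the information symbols. The minimum length of these codes was studied, for example, in~\cite{EZ,KRS,LR,ZEY}.

Oksner, Hollmann, Riet and Skachek~\cite{OHRS} asked how long such a code must be if every query has to be answered from at most $r$ symbols. Denote the minimum length, for dimension $k$ and $t$ queries over $\ff_2$, by $N_r(k,t)$. For fixed $r$, their closed-form lower bounds have order $t+2^{k/r}$.

In this work, we show that the correct order is $t+(t2^k)^{1/r}$, and we find the leading constant outside $r-2$ critical orders of $t$. For fixed $r\ge2$ and $k\to\infty$, Theorem~\ref{thm:main} gives
\[
N_r(k,t)\sim
\begin{cases}
(r!\,t\,2^k)^{1/r} & \text{if } t^{r-1}=o(2^k),\\
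st & \text{if } t^{s-2}=o(2^k),\ 2^k=o(t^{s-1}),\ 2\le s\le r,
\end{cases}
\]
and an explicit formula when $t/2^k$ has a positive finite limit. This settles the asymptotics for $r=2$ and all $t$. For $r\ge3$, the leading constant remains open when $t=\Theta(2^{k/j})$, $2\le j\le r-1$.

The case $t=1$ is a problem on covering codes that was solved recently, and we build on that solution. Our main task is to serve an arbitrary batch when a typical query has only about $t$ small recovery sets. A direct greedy argument would require $r(t-1)+1$ disjoint ones.

\section{Preliminaries and notation}

Let $\nn=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. An \emph{$r$-set} is a set with $r$ elements, and a \emph{matching} is a family of pairwise disjoint sets. Dimensions are taken over $\ff_2$. The integer $r\ge2$ is fixed, and implied constants may depend on it. We write $f\sim g$ if $f/g\to1$. Limits may be taken along any infinite set of values of the parameter.

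Let $\bldG$ be a binary $k\times n$ matrix, where zero and repeated columns are allowed. For $R\subseteq[n]$, let $\sigma(R)$ be the sum of the columns indexed by $R$. A \emph{query} is a nonzero vector of $\ff_2^k$, and a \emph{batch} is a list of queries, possibly with repetitions.

\begin{definition}
The matrix $\bldG$ \emph{serves} the batch $(\alpha_1,\ldots,\alpha_t)$ with locality $r$ if there are pairwise disjoint \emph{recovery sets} $R_1,\ldots,R_t\subseteq[n]$ with $|R_\ell|\le r$ and $\sigma(R_\ell)=\alpha_\ell$ for all $\ell$. If this holds for every batch of $t$ queries, then $\bldG$ generates an $[n,k,t,r]$ \emph{functional batch code}. The least such $n$ is $N_r(k,t)$, and $N_r(k,0)=0$.
\end{definition}

By \cite[Theorem 3]{OHRS}, this agrees with the definition in terms of retrieval. Deleting rows preserves the property, so a construction in any dimension at least $k$ bounds $N_r(k,t)$ from above.

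\begin{example}\label{ex:conflict}
Suppose that $\alpha=\sigma(\{1,2\})=\sigma(\{3,4\})$. Then $\{1,3\}$ and $\{2,4\}$ also have a common sum $\beta$. Each of these two sets meets both sets for $\alpha$. Thus, two disjoint recovery sets for each of $\alpha$ and $\beta$ need not suffice to serve the batch $(\alpha,\beta)$.
\end{example}

We use two standard tools. A \emph{fractional matching} of a hypergraph assigns nonnegative weights to the edges so that the \emph{load} of each vertex, that is, the total weight of the edges containing it, is at most one.

\begin{theorem}[McDiarmid~\cite{McD}]\label{thm:mcd}
Let $f$ be a function of $m$ independent random variables that changes by at most $c$ when one variable is changed. Then $\Pr(|f-\EE f|\ge\lambda)\le2\exp(-2\lambda^2/(mc^2))$ for all $\lambda>0$.
\end{theorem}

\begin{theorem}[{Kahn~\cite[Theorem 1.2]{Kahn}}]\label{thm:kahn}
For every $s$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that a hypergraph with edges of size at most $s$ has a fractional matching of total weight $w$, in which the edges containing any two distinct vertices have total weight less than $\delta$. Then it has a matching with at least $(1-\varepsilon)w$ edges.
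\end{theorem}

\subsection*{Prior results}

The following bounds were obtained in~\cite{OHRS} by counting labellings of the columns.

\begin{theorem}[{\cite[Corollary 1 and Theorem 8]{OHRS}}]\label{thm:old}
An $[n,k,t,r]$ functional batch code with $n\ge t+r$ satisfies
\[
n\ge t-\frac{t+1}{2r}+\big((r-1)!\,(2^k-1)\big)^{1/r}.
\]
An $[n,k,t,2]$ functional batch code satisfies $n\ge\sqrt{2(2^k-1)}+(3t-5)/4$.
\end{theorem}

For fixed $t$, our asymptotic value exceeds these two bounds by the factors $(rt)^{1/r}$ and $\sqrt t$, respectively.

The number $N_r(k,1)$ is the least length of a binary linear code with codimension $k$ and covering radius at most $r$. The estimate $N_r(k,1)\sim(r!\,2^k)^{1/r}$ is due to the preprint~\cite{Cov}, following work of Kohlmeyer and Kruer~\cite{KK} on $r=2$; see the accounts in~\cite{LLL,Liu}. In the construction of~\cite{Cov,Liu,Nil}, blocks of columns receive random labels, and the disjoint $r$-sets of blocks with a given label sum are assigned to the lines through the origin of a plane. We use both ideas, in the form given in \cite[Section 4]{Liu}.

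Some results are also known for batches of \emph{equal} queries. Li, Li and Luo \cite[Theorem 1.3]{LLL} show that, uniformly for $1\le t\le2^{k-1}$, there is a set of $(1+o(1))\sqrt{2t2^k}$ vectors that contains $t$ disjoint pairs with any given nonzero sum. For fixed $r$ and $t$, Jia and Shen \cite[Theorem 3]{JS} prove an analogue for $r$-sets in cyclic groups. As Example~\ref{ex:conflict} illustrates, such a property does not by itself provide disjoint recovery sets for different queries.

Finally, the Balister--Gy\H{o}ri--Schelp conjecture, proved in~\cite{Zab}, implies that the simplex code is a $[2^k-1,k,2^{k-1},2]$ functional batch code; see also~\cite{EZ}, and~\cite{LR} for the double-simplex code. Copies of this code give the case $\xi=0$ of Theorem~\ref{thm:main}(c) and the case $s=2$ of Theorem~\ref{thm:main}(b). Our proofs do not use these results.

\section{Lower bounds on the minimal length}

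In this section, we average over batches of equal queries, as is done for functional PIR codes in~\cite{ZEY}. Consider an $[n,k,t,r]$ functional batch code. For every query $\alpha$, fix a matching $\cF_\alpha$ of $t$ recovery sets of size at most $r$. Let $f_j$ be the number of $j$-sets in $\cF=\bigcup_\alpha\cF_\alpha$. A set determines its sum, so
\begin{equation}\label{eq:f}
\sum_{j=1}^r f_j=t(2^k-1),\qquad \sum_{j=1}^r jf_j\le n(2^k-1),\qquad f_j\le\binom nj .
\end{equation}
Hence, for every integer $s\ge2$,
\begin{equation}\label{eq:s}
st(2^k-1)\le n(2^k-1)+\sum_{j=1}^{s-1}(s-j)f_j .
\end{equation}

\begin{theorem}\label{thm:lower}
Every $[n,k,t,r]$ functional batch code satisfies
\begin{equation}\label{eq:ball}
\sum_{j=1}^r\binom nj\ge t(2^k-1),
\end{equation}
and hence $n\ge\big(r!\,t(2^k-1)\big)^{1/r}-(r-1)/2$. Moreover, for every $s\ge2$,
\begin{equation}\label{eq:linear}
n\ge st-\frac1{2^k-1}\sum_{j=1}^{s-1}(s-j)\binom nj .
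\end{equation}
\end{theorem}

\begin{proof}
Both displayed bounds follow from (\ref{eq:f}) and (\ref{eq:s}). Every nonempty set of size at most $r$ is the support of a multiset of size $r$. So the sum in (\ref{eq:ball}) is at most $\binom{n+r-1}{r}$, which is at most $(n+(r-1)/2)^r/r!$ by the inequality of arithmetic and geometric means.
\end{proof}

When $n$ is comparable to $2^k$, repeated columns must be taken into account. Define the continuous, strictly increasing function
\[
\psi(\nu)=\lfloor\nu\rfloor+(\nu-\lfloor\nu\rfloor)^2,\qquad \nu\ge0 .
\]

\begin{theorem}\label{thm:pairs}
Every $[n,k,t,r]$ functional batch code satisfies
\[
3t(2^k-1)\le n(2^k+1)+2^{2k-1}\psi(n/2^k).
\]
If $r=2$, then also $t(2^k-1)\le n+2^{2k-1}\psi(n/2^k)$.
\end{theorem}

\begin{proof}
Let $\mu(x)$ be the number of columns equal to $x$, and let $p_i$ be the fraction of $x\in\ff_2^k$ with $\mu(x)\ge i$. The pairs in $\cF$ whose columns are $x$ and $y$ all lie in the matching $\cF_{x+y}$. Therefore,
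\[
f_2\le\frac12\sum_{x,y}\min\{\mu(x),\mu(y)\}=2^{2k-1}\sum_{i\ge1}p_i^2\le2^{2k-1}\psi(n/2^k).
\]
The last step holds by convexity, since $0\le p_i\le1$ and $\sum_ip_i=n/2^k$. As $f_1\le n$, the claims follow from (\ref{eq:s}) with $s=3$ and from the equality in (\ref{eq:f}).
\end{proof}

Next, we show that for $r\ge3$ the bound (\ref{eq:ball}) can be asymptotically tight only in a limited range.

\begin{theorem}\label{thm:converse}
Let $r\ge3$ be fixed, $k\to\infty$ and $t=t(k)\ge1$. If there are $[n,k,t,r]$ functional batch codes with $n\sim(r!\,t2^k)^{1/r}$, then $t^{r-1}=o(2^k)$.
\end{theorem}

\begin{proof}
By (\ref{eq:f}), we have $f_r\ge t(2^k-1)-O(n^{r-1})=(1-o(1))\binom nr$. For an $r$-set $S\in\cF$ and $a\in S$, the pair $(a,\sigma(S\setminus\{a\}))$ determines $\sigma(S)$. It therefore determines $S$, because $\cF_{\sigma(S)}$ is a matching. Thus the $(r-1)$-sets have at least $rf_r/n=(1-o(1))\binom n{r-1}$ different sums, and only $o(n^{r-1})$ of them share their sum with another $(r-1)$-set. Call an $(r-1)$-set \emph{bad} if it shares its sum with another set of size at most $r-1$. There are only $O(n^{r-2})$ sets of size less than $r-1$, so the number of bad sets is also $o(n^{r-1})$.

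Let $P$ be an $(r-2)$-set. We claim that $P\cup\{a\}$ is bad for at least $t-r$ indices $a\notin P$. If $\sigma(P)=0$, then $P\cup\{a\}$ has the same sum as $\{a\}$ for every $a\notin P$, and $n\ge t$. Otherwise, at least $t-r$ members $S$ of $\cF_{\sigma(P)}$ avoid $P$, and any $a$ in such an $S$ satisfies $\sigma(P\cup\{a\})=\sigma(S\setminus\{a\})$. This proves the claim.

It follows that $(t-r)\binom n{r-2}/(r-1)\le o(n^{r-1})$, so $t=o(n)$. Hence $t^r=o(t2^k)$.
\end{proof}

\section{Upper bounds on the minimal length}

\subsection*{A basic construction}

For $s\ge2$ and $a,b\in\nn$, define a matrix $\bldG(s,a,b)$ with columns in $(\ff_2^a)^{s-1}\oplus(\ff_2^b)^s$. It has $s$ blocks, each indexed by the pairs $(x,y)\in\ff_2^a\times\ff_2^b$. In the first summand, column $(x,y)$ of block $i$ has $x$ in position $i$ if $i<s$, and in all positions if $i=s$. In the second summand, it has $y$ in position $i$. Its other entries are zero.

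Consider a query $(u_1,\ldots,u_{s-1};v_1,\ldots,v_s)$, and put $u_s=0$. For every $\lambda\in\ff_2^a$, taking column $(u_i+\lambda,v_i)$ from each block $i$ gives a recovery set. These $2^a$ sets are pairwise disjoint.

\begin{lemma}\label{lem:basic}
For all $k,t\ge1$, we have $N_r(k,t)\le2r^2\max\{t,(t2^k)^{1/r}\}$. Consequently, if $0\le\delta\le1$ and a $k\times n$ matrix serves, with locality $r$, all but at most $\delta t$ queries of every batch of size $t$, then
\begin{equation}\label{eq:complete}
N_r(k,t)\le n+2r^2\delta^{1/r}\max\{t,(t2^k)^{1/r}\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $a$ with $rt\le2^a<2rt$, and the least $b\in\nn$ with $(r-1)a+rb\ge k$. The matrix $\bldG(r,a,b)$ serves $t$ queries greedily, since the earlier queries occupy fewer than $2^a$ columns. Its length is $r2^{a+b}$. If $b=0$, this is less than $2r^2t$. Otherwise $r(a+b)<k+a+r$, so the length is less than $2r(2rt2^k)^{1/r}\le2r^2(t2^k)^{1/r}$. For (\ref{eq:complete}), append a code of length $N_r(k,\lfloor\delta t\rfloor)$ to serve the remaining queries.
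\end{proof}

\begin{theorem}\label{thm:linear}
Let $s\ge2$ be fixed, $k\to\infty$ and $2^k=o(t^{s-1})$. Then $N_s(k,t)\le(s+o(1))t$.
\end{theorem}

\begin{proof}
Put $a=\lceil k/(s-1)\rceil$ and $q=2^a=o(t)$. Repeat each of the $sq$ columns of $\bldG(s,a,0)$ exactly $\lceil t/q\rceil$ times. The length is at most $s(t+q)$. Given a batch, choose $\lambda$ uniformly and independently for each query. The number of queries asking for a given column is binomial with parameters $t$ and $1/q$, so its expected excess over $t/q$ is at most $\sqrt{t/q}$. Thus, for some choice, all but $s\sqrt{tq}=o(t)$ queries are served. Since $(t2^k)^{1/s}=o(t)$, the result follows from (\ref{eq:complete}) with locality $s$.
\end{proof}

\subsection*{A growing number of queries}

Given labels $h_1,\ldots,h_m\in\ff_2^b$, write $h(S)=\sum_{i\in S}h_i$. Part (i) of the next lemma follows the argument of \cite[Lemma 4.1]{Liu}. Part (ii) controls the conflicts between different queries.

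\begin{lemma}\label{lem:labels}
Let $m\to\infty$, and let $b=b(m)\in\nn$ be such that $D=\binom mr/2^b$ satisfies $m^{2/3}\le D=o(m)$. Let $\cE$ consist of $(1-o(1))\binom mr$ of the $r$-subsets of $[m]$. Then there are labels $h_1,\ldots,h_m\in\ff_2^b$, an integer $D'\sim D$, and matchings $M_z\subseteq\cE$ for $z\in\ff_2^b$, such that:
\begin{enumerate}
\item[(i)] $|M_z|=D'$, and $h(S)=z$ for all $S\in M_z$;
\item[(ii)] uniformly for $z\ne z'$, only $o(D)$ pairs $(S,S')\in M_z\times M_{z'}$ have $S\cap S'\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the labels uniformly and independently. For distinct $r$-sets $S$ and $S'$, the sums $h(S)$ and $h(S')$ are uniform and independent. A \emph{$(z,z')$-conflict} is an ordered pair of distinct intersecting $r$-sets with sums $z$ and $z'$. For any $z,z'$, equal or not, the expected number of such conflicts is at most
\[
\binom mr\, r\binom{m-1}{r-1}2^{-2b}=r^2D^2/m=o(D).
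\]
Let $\nu_z$ be the largest size of a matching in $\{S\in\cE:h(S)=z\}$. Deleting one set from each $(z,z)$-conflict shows that $\EE\nu_z\ge(1-o(1))D$. Let $\nu_{z,z'}$ be the largest number of $(z,z')$-conflicts whose unions $S\cup S'$ are pairwise disjoint. Then $\EE\nu_{z,z'}=o(D)$.

Changing one label changes each of these variables by at most one, and there are at most $2m^{2r}$ of them. By Theorem~\ref{thm:mcd}, for large $m$ we can fix labels for which all of them are within $m^{3/5}=o(D)$ of their means. This gives matchings as in (i).

For (ii), each index lies in the union of at most $2r$ intersecting pairs from $M_z\times M_{z'}$. A maximal family of such pairs with disjoint unions covers at most $2r\nu_{z,z'}$ indices, and the union of every intersecting pair contains one of them. So there are at most $4r^2\nu_{z,z'}=o(D)$ intersecting pairs.
\end{proof}

We combine this lemma with the $q^m$-concatenating construction for covering codes; see~\cite{DGMP}.

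\begin{theorem}\label{thm:growing}
Let $r\ge2$ be fixed, $k\to\infty$, $t\to\infty$ and $t^{r-1}=o(2^k)$. Then $N_r(k,t)\le(1+o(1))(r!\,t2^k)^{1/r}$.
\end{theorem}

\begin{proof}
Put $n_0=(r!\,t2^k)^{1/r}$. Then $n_0/t\to\infty$, and so $\omega=\min\{(n_0/t)^{1/2},t^{1/4}\}\to\infty$. Choose $q=2^a$ with $q\le n_0/(t\omega)<2q$, and set $m=\lceil n_0/q\rceil$ and $b=k-ra$. We have
\[
q\to\infty,\qquad t\omega\le m\le2t\omega+1,\qquad 2^b\sim\frac{m^r}{r!\,t}\to\infty .
\]
Thus $D=\binom mr/2^b\sim t$, and $m^{2/3}\le D=o(m)$ for large $k$.

Choose $\gamma_1,\ldots,\gamma_m\in\ff_q$, using each value at most $\lceil m/q\rceil$ times. Let $\cE$ consist of the $r$-sets on which the $\gamma_i$ are distinct. It omits a fraction at most $\binom r2/q$ of all $r$-sets, so Lemma~\ref{lem:labels} applies. Form a matrix with $m$ blocks, where block $i$ has the columns
\[
(h_i;\ x,\gamma_ix,\ldots,\gamma_i^{r-1}x)\in\ff_2^b\oplus\ff_q^r\cong\ff_2^k,\qquad x\in\ff_q .
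\]
Its length is $mq\sim n_0$. A Vandermonde matrix with distinct nodes is invertible. Hence, for every query $(z;y)$ and every $S\in M_z$, there is a recovery set with one column from each block in $S$.

Given a batch, discard $o(t)$ queries so that at most $D'$ remain. Independently for each $z$, choose a uniformly random injection from the remaining queries with first component $z$ into $M_z$. Queries with the same first component receive disjoint sets. By Lemma~\ref{lem:labels}(ii), two queries with different first components receive intersecting sets with probability $o(1/t)$. So, for some choice, only $o(t)$ pairs of queries receive intersecting sets. Discard one query from each such pair. All other queries are then served. These estimates are uniform over the batches, and (\ref{eq:complete}) completes the proof.
\end{proof}

\subsection*{A fixed number of queries}

For fixed $t$, no query can be discarded. Instead, we group the $r$-sets of blocks into bundles of size $t$ so that the situation in Example~\ref{ex:conflict} does not occur among the sets that we use.

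\begin{lemma}\label{lem:bundles}
Fix $t\ge1$ and $\varepsilon>0$. For every sufficiently large $k_0$, there are positive integers $b,e,m$ with $b+e=k_0$ and $m\le(1+\varepsilon)(r!\,t2^{k_0})^{1/r}$, labels $h_1,\ldots,h_m\in\ff_2^b$, and families $\cB_{z,j}$ for $z\in\ff_2^b$, $0\le j\le2^e$, called \emph{bundles}, such that:
\begin{enumerate}
\item[(i)] $\cB_{z,j}$ consists of $t$ sets $S\subseteq[m]$ with $|S|=r$ and $h(S)=z$;
\item[(ii)] for each $z$, the $t(2^e+1)$ sets in the bundles $\cB_{z,j}$ are pairwise disjoint;
\item[(iii)] a set that belongs to some bundle meets at most one member of each bundle.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $k_0\to\infty$ and constants may depend on $t$ and $\varepsilon$. Put
\[
m=\lfloor(1+\varepsilon)(r!\,t2^{k_0})^{1/r}\rfloor,\qquad e=\lfloor\tfrac34\log_2m\rfloor,\qquad b=k_0-e .
\]
Lemma~\ref{lem:labels}, with $\cE$ the family of all $r$-sets, gives matchings $M_z$ of size
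\[
D'\sim(1+\varepsilon)^r\,t\,2^e=\Theta(m^{3/4}).
\]
Fix $\eta>0$ with $(1-\eta r^2-\eta)(1+\varepsilon)^r>1$. Let $\Gamma$ be a random graph on $[m]$ whose edges appear independently with probability $\eta$. Call a subfamily of $M_z$ \emph{joined} if any two indices from different members of it are adjacent in $\Gamma$. We claim that, with probability $1-o(1)$, the following hold for all $z$:
\begin{enumerate}
\item[(A)] at most $\eta r^2D'$ members of $M_z$ contain an edge of $\Gamma$;
\item[(B)] every subfamily of $M_z$ of size $w=\lceil\eta D'\rceil$ contains a joined family of size $t$.
\end{enumerate}
The members of $M_z$ contain an edge independently, each with probability at most $\eta\binom r2$. So (A) fails for a given $z$ with probability $\exp(-\Omega(D'))$, by Theorem~\ref{thm:mcd}.

Property (B) is trivial for $t=1$, so let $t\ge2$. In a given subfamily of size $w$, we can greedily choose at least $\binom wt/\big(\binom t2\binom{w-2}{t-2}\big)=\Omega(w^2)$ families of size $t$, no two of which share more than one member. Each is joined with probability $\eta^{r^2\binom t2}$. These events depend on disjoint sets of potential edges, so none of them occurs with probability $\exp(-\Omega(D'^2))$. There are at most $m^r$ values of $z$, and at most $2^{D'}$ subfamilies for each. The claim follows from the union bound.

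Fix such a graph. For each $z$, delete the members of $M_z$ that contain an edge. Then remove joined families of size $t$, one at a time, until fewer than $w$ members remain. We obtain at least $(1-\eta r^2-\eta)D'/t\ge2^e+1$ families, and we take $2^e+1$ of them as the bundles. Properties (i) and (ii) are clear. A set that meets two members of a bundle contains an edge of $\Gamma$, so it belongs to no bundle. This is (iii).
\end{proof}

The next lemma produces the blocks. The corresponding step in \cite[Lemma 4.3]{Liu} uses a random linear map, which succeeds for most of the selected sets. We need every member of every bundle, so we use an algebraic construction.

\begin{lemma}\label{lem:lift}
Let $U_1,\ldots,U_m$ be subspaces of a nonzero finite binary space $X$. Let $\cD$ be a family of $r$-subsets of $[m]$ such that $U_S=\sum_{i\in S}U_i$ has codimension $e$ in $X$ for every $S\in\cD$. Then, for every sufficiently large $d$, there are a binary space $Y$ with $\dim(X\oplus Y)=rd+e$ and linear maps $\phi_i:\ff_2^d\to X\oplus Y$ such that
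\[
\sum_{i\in S}\im\phi_i=U_S\oplus Y\qquad\text{for all }S\in\cD .
\]
\end{lemma}

\begin{proof}
Put $\kappa=(r-1)\dim X+e$ and $y=d-\dim X$. In $\ff_2[T]$, define
\[
g_i=T^{\kappa2^i},\qquad P=\prod_{1\le i<j\le m}(g_i+g_j),\qquad F_i=1+(T^L+g_i)P,
\]
where $L=y-\deg P$. Assume that $d$ is so large that $L\ge\kappa2^{m+1}$. Then each $F_i$ has degree $y$. For $i\ne j$, an irreducible common factor of $F_i$ and $F_j$ would divide $(g_i+g_j)P$, and hence $P$. But $F_i\equiv1\pmod P$, so the $F_i$ are pairwise coprime.

Write $F_S=\prod_{i\in S}F_i$. Modulo $1+T^LP$, the polynomial $P$ is invertible, and
\[
T^jF_S\equiv P^r\,T^{\,j+\kappa\sum_{i\in S}2^i}\qquad(0\le j<\kappa,\ S\in\cD).
\]
The exponents on the right are distinct and smaller than $L$. So the polynomials $T^jF_S$ are linearly independent. Equivalently, the $\kappa$-dimensional spaces $C_S=\langle T^jF_S:0\le j<\kappa\rangle$ form a direct sum.

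Let $Y$ be the dual of the space of polynomials of degree less than $ry+\kappa$. Then $\dim(X\oplus Y)=rd+e$. Let $Y_i\subseteq Y$ be the annihilator of the multiples of $F_i$, so that $\dim Y_i=y$. By coprimality, $Y_S=\sum_{i\in S}Y_i$ is the annihilator of $C_S$. Hence $Y/Y_S$ is the dual of $C_S$, and the natural map
\begin{equation}\label{eq:onto}
Y\longrightarrow\bigoplus_{S\in\cD}Y/Y_S
\end{equation}
is surjective.

Choose linear projections $\pi_i$ of $X$ onto $U_i$. For $S\in\cD$, the map $(u_i)_{i\in S}\mapsto\sum_i\pi_iu_i$ from $X^S$ onto $U_S$ has a kernel of dimension $\kappa$. Choose a linear map $(u_i)_{i\in S}\mapsto\sum_i\rho_{S,i}u_i$ from $X^S$ to $Y/Y_S$ that is bijective on this kernel. Together, the two maps send $X^S$ onto $U_S\oplus(Y/Y_S)$.

Since (\ref{eq:onto}) is surjective, for each $i$ there is a linear map $\chi_i:X\to Y$ that equals $\rho_{S,i}$ modulo $Y_S$ for all $S\in\cD$ containing $i$. Define $\phi_i$ on $X\oplus Y_i\cong\ff_2^d$ by
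\[
\phi_i(u,v)=(\pi_iu,\ \chi_iu+v).
\]
For $S\in\cD$, the space $\sum_{i\in S}\im\phi_i$ contains $0\oplus Y_S$, and its image modulo this subspace is $U_S\oplus(Y/Y_S)$. So it equals $U_S\oplus Y$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $r\ge2$ and $t\ge1$ be fixed, and let $k\to\infty$. Then $N_r(k,t)\le(1+o(1))(r!\,t2^k)^{1/r}$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, a sufficiently large $k_0$, and bundles as in Lemma~\ref{lem:bundles}. Let $\cD$ be the union of all bundles. Put $Q=2^e$, and let $\Lambda_0,\ldots,\Lambda_Q$ be the $\ff_Q$-lines through the origin of $\ff_Q^2$. They cover this plane, and any two of them span it. Define
\[
X=\bigoplus_{z\in\ff_2^b}\ff_Q^2,\qquad U_i=\bigoplus_{z\in\ff_2^b}U_{i,z},
\]
where $U_{i,z}=\Lambda_j$ if $i$ lies in a member of $\cB_{z,j}$, and $U_{i,z}=\ff_Q^2$ if there is no such $j$. This is well defined by Lemma~\ref{lem:bundles}(ii). We claim that
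\begin{equation}\label{eq:US}
U_S=\{x\in X:x_z\in\Lambda_j\}\qquad\text{for }S\in\cB_{z,j}.
\end{equation}
Clearly, $\sum_{i\in S}U_{i,z}=\Lambda_j$. For $z'\ne z$, the sum $\sum_{i\in S}U_{i,z'}$ is the whole plane unless $S$ is covered by the members of a single bundle $\cB_{z',j'}$. In that case, $S$ would equal one of those members by Lemma~\ref{lem:bundles}(iii), contrary to $h(S)\ne z'$. This proves (\ref{eq:US}).

Thus Lemma~\ref{lem:lift} applies. For large $d$, form a matrix with $m$ blocks, where block $i$ has the columns
\[
(h_i,\phi_i(u))\in\ff_2^b\oplus X\oplus Y,\qquad u\in\ff_2^d .
\]
It has $k=k_0+rd$ rows and $m2^d\le(1+\varepsilon)(r!\,t2^k)^{1/r}$ columns.

To a query $(z,x,y)$, assign a bundle $\cB_{z,j}$ with $x_z\in\Lambda_j$. By (\ref{eq:US}) and Lemma~\ref{lem:lift}, for every $S\in\cB_{z,j}$ the query has a recovery set with one column from each block in $S$. Given a batch of $t$ queries, choose such sets $S$ one query at a time. By Lemma~\ref{lem:bundles}(iii), each of the at most $t-1$ earlier choices meets at most one member of the current bundle. So one of its $t$ members avoids all earlier choices, and the whole batch is served.

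Using $r$ consecutive values of $k_0$, we obtain $N_r(k,t)\le(1+\varepsilon)(r!\,t2^k)^{1/r}$ for all large $k$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\subsection*{A number of queries proportional to $2^k$}

Write $K=2^k$. A \emph{pair query} is a query that must be answered by two columns, and a \emph{triple query} is one that must be answered by three.

\begin{lemma}\label{lem:dense}
Fix $0<p\le1$, and let $k\to\infty$. There is a set $A\subseteq\ff_2^k$ of $(p+o(1))K$ columns with the following property. In any batch of at most $p^2K/2$ pair queries and at most $(p-p^2)K/3$ triple queries, all but $o(K)$ queries can be served. The error term is uniform over the batches.
\end{lemma}

\begin{proof}
Put each vector in $A$ independently with probability $p$. By Theorem~\ref{thm:mcd} with $c=4$ and $\lambda=K^{2/3}$, we can fix $A$ so that, uniformly for $F\subseteq\ff_2^k$ with $1\le|F|\le4$,
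\begin{equation}\label{eq:random}
|\{x:x+F\subseteq A\}|=(p^{|F|}+o(1))K .
\end{equation}
Suppose that, for some $\varepsilon>0$ and infinitely many $k$, there is a batch in which at least $\varepsilon K$ queries must remain unserved.

\emph{Step 1: separating the frequent queries.} List the distinct pair queries as $\alpha_1,\alpha_2,\ldots$ in order of nonincreasing multiplicity. Pass to a subsequence along which, for every $j$, the multiplicity of $\alpha_j$ divided by $p^2K/2$ tends to a limit $w_j$. (The multiplicity is zero if $\alpha_j$ does not exist.) We have $\sum_jw_j\le1$. Fix $J\in\nn$ with $w_1,\ldots,w_J>0$ and $\sum_{j>J}w_j<\varepsilon$, and put $w=w_1+\cdots+w_J$.

If $J'=J'(k)$ tends to infinity slowly enough, then the values $\alpha_j$ with $J<j\le J'$ account for at most $\varepsilon K/2$ queries. Discard these. Each value $\alpha_j$ with $j>J'$ has multiplicity at most $K/J'=o(K)$. The space $U=\langle\alpha_1,\ldots,\alpha_J\rangle$ has bounded size, so we can also discard the $o(K)$ pair queries with $j>J'$ and $\alpha_j\in U$. Call the remaining pair queries with $j>J'$ \emph{light}. Let $t_2$ be their number, and let $t_3$ be the number of triple queries. With $\theta=p-wp^2$, we have
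\begin{equation}\label{eq:room}
2t_2+3t_3\le\big((1-w)p^2+p-p^2+o(1)\big)K=(\theta+o(1))K .
\end{equation}

\emph{Step 2: serving the frequent queries.} Independently for each coset of $U$, give it the mark $j\in[J]$ with probability $w_j$, and no mark with probability $1-w$. In each coset with mark $j$, reserve for $\alpha_j$ all pairs $\{x,x+\alpha_j\}\subseteq A$. The reserved pairs are disjoint. Let $W$ be the unreserved part of $A$. Then
\[
\Pr(x\in W)=1_A(x)\Big(1-\sum_{j=1}^Jw_j1_A(x+\alpha_j)\Big),
\]
and these events are independent for vectors in different cosets. Expanding the products and using (\ref{eq:random}), we find that the following hold in expectation: the number of pairs reserved for $\alpha_j$ is $(w_jp^2/2+o(1))K$ for each $j\in[J]$, and
\begin{equation}\label{eq:W}
|W|=(\theta+o(1))K,\qquad |W\cap(W+\beta)|=(\theta^2+o(1))K\quad\text{for all }\beta\notin U .
\end{equation}
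One mark changes each of these quantities by at most $2|U|$. By Theorem~\ref{thm:mcd}, we can fix marks for which all the estimates hold, uniformly in $\beta$. The reserved pairs serve all but $o(K)$ of the pair queries with values $\alpha_1,\ldots,\alpha_J$.

\emph{Step 3: serving the other queries.} We show that $W$ serves all but $o(K)$ of the light and triple queries. If $\theta=0$, this is trivial by (\ref{eq:room}), so let $\theta>0$. Form a hypergraph whose vertices are the elements of $W$ and these $t_2+t_3$ queries, with repeated queries treated as distinct vertices. An edge consists of a query and a recovery set for it in $W$ of the required size. Give the edge weight $2/(\theta^2K)$ for a light query and $6/(\theta^3K^2)$ for a triple query.

By (\ref{eq:W}), each light query has load $1+o(1)$. Let $\beta_1,\ldots,\beta_{t_2}$ be the light queries, and put $Z(x)=\sum_\ell1_W(x+\beta_\ell)$. They contribute $2Z(x)/(\theta^2K)$ to the load of $x\in W$. Only $o(K^2)$ pairs $(\ell,\ell')$ satisfy $\beta_\ell+\beta_{\ell'}\in U$. Hence (\ref{eq:W}) gives
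\[
\sum_{x\in\ff_2^k}(Z(x)-\theta t_2)^2
=\sum_{\ell,\ell'}|W\cap(W+\beta_\ell+\beta_{\ell'})|-2\theta t_2^2|W|+\theta^2t_2^2K=o(K^3).
\]
By the Cauchy--Schwarz inequality, $\sum_x|Z(x)-\theta t_2|=o(K^2)$.

Now let $\beta$ be a triple query. By (\ref{eq:W}), a vector $x\in W$ with $x+\beta\notin U$ lies in $(\theta^2/2+o(1))K$ triples of $W$ with sum $\beta$. Each of the at most $|U|$ other vectors lies in at most $K$ such triples. So this query has load $1+o(1)$. It contributes $3/(\theta K)$ to the load of each $x\in W$, up to errors whose absolute values sum to $o(1)$.

Altogether, the load of $x\in W$ is $(2t_2+3t_3)/(\theta K)$, up to errors whose absolute values sum to $o(K)$. By (\ref{eq:room}), the amounts by which the loads of all vertices exceed one sum to $o(K)$. Reducing the weights at each overloaded vertex in turn, we obtain a fractional matching of total weight $t_2+t_3-o(K)$.

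Two queries lie in no common edge. The edges containing a given query and a given vector have total weight $O(1/K)$. Two given vectors lie in $o(K)$ edges of light queries and at most $t_3$ edges of triple queries, which have total weight $o(1)$. Theorem~\ref{thm:kahn} now gives a matching with $t_2+t_3-o(K)$ edges, as required.

In total, at most $\varepsilon K/2+o(K)$ queries are unserved, which is a contradiction.
\end{proof}

\section{Asymptotics of the minimal length}

We now combine the lower and upper bounds.

\begin{theorem}\label{thm:main}
Let $r\ge2$ be fixed, $k\to\infty$ and $t=t(k)\ge1$.
\begin{enumerate}
\item[(a)] If $t^{r-1}=o(2^k)$, then
\[
N_r(k,t)\sim(r!\,t\,2^k)^{1/r}.
\]
For $r\ge3$, the condition $t^{r-1}=o(2^k)$ is also necessary for this relation.
\item[(b)] If $t^{s-2}=o(2^k)$ and $2^k=o(t^{s-1})$ for some $s\in\{2,\ldots,r\}$, then $N_r(k,t)\sim st$.
\item[(c)] If $t/2^{k-1}\to c+\xi>0$, where $c\in\nn$ and $0\le\xi<1$, then
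\[
\frac{N_r(k,t)}{2^k}\longrightarrow
\begin{cases}
c+\sqrt\xi & \text{if } r=2,\\
c+\sqrt{1+3\xi}-1 & \text{if } r\ge3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound is in Theorem~\ref{thm:lower}. Every subsequence has a further subsequence on which $t$ is constant or tends to infinity. So the upper bound follows from Theorems~\ref{thm:growing} and~\ref{thm:fixed}. Necessity is Theorem~\ref{thm:converse}.

(b) Theorem~\ref{thm:linear} gives $n=N_r(k,t)\le N_s(k,t)\le(s+o(1))t$. The term subtracted in (\ref{eq:linear}) is then $O(t^{s-1}/2^k)=o(t)$, which gives the lower bound.

(c) Put $p=\sqrt\xi$ if $r=2$, and $p=\sqrt{1+3\xi}-1$ if $r\ge3$. In both cases, $0\le p<1$. By Lemma~\ref{lem:basic}, the ratio $N_r(k,t)/2^k$ is bounded. By Theorem~\ref{thm:pairs}, every limit point $\nu$ of this ratio satisfies
\[
\psi(\nu)\ge c+\xi\quad\text{if }r=2,\qquad\quad 2\nu+\psi(\nu)\ge3(c+\xi)\quad\text{if }r\ge3 .
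\]
In each case, the left side is strictly increasing and equality holds at $\nu=c+p$. So $\nu\ge c+p$.

For the upper bound, take $c$ copies of the set in Lemma~\ref{lem:dense} with parameter $1$, and assign up to $K/2$ pair queries to each. If $p>0$, add one set with parameter $p$. For $r=2$, assign to it up to $p^2K/2=\xi K/2$ pair queries. For $r\ge3$, assign to it both pair and triple queries, up to
\[
p^2K/2+(p-p^2)K/3=(p^2+2p)K/6=\xi K/2
\]
in total. The resulting matrix has $(c+p+o(1))K$ columns, and serves all but $o(t)$ queries of every batch. Since $(t2^k)^{1/r}=O(K)$, the bound (\ref{eq:complete}) finishes the proof.
\end{proof}

\begin{corollary}
As $k\to\infty$, uniformly for all $t\ge1$,
\[
N_2(k,t)=(1+o(1))\,2^k\Big(\lfloor x\rfloor+\sqrt{x-\lfloor x\rfloor}\Big),\qquad\text{where }x=t/2^{k-1}.
\]
\end{corollary}

\begin{proof}
Any sequence of pairs $(k,t)$ with $k\to\infty$ has a subsequence on which $x$ tends to zero, to infinity, or to a positive real number. Apply part (a), part (b) with $s=2$, or part (c) of Theorem~\ref{thm:main}, respectively. In the last case, use the continuity of $\lfloor x\rfloor+\sqrt{x-\lfloor x\rfloor}$.
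\end{proof}

\begin{remark}
Up to passing to subsequences, the only cases omitted by Theorem~\ref{thm:main} are $t=\Theta(2^{k/j})$ with $2\le j\le r-1$. For all $k,t\ge1$, including these cases, the trivial bound $n\ge t$, inequality (\ref{eq:ball}) and Lemma~\ref{lem:basic} give
\[
\max\{t,(t(2^k-1))^{1/r}\}\le N_r(k,t)\le2r^2\max\{t,(t2^k)^{1/r}\}.
\]
If $t=\Theta(2^{k/j})$ with $2\le j\le r-2$, then (\ref{eq:linear}) and Theorem~\ref{thm:linear} give the closer estimate $(j+1-o(1))t\le N_r(k,t)\le(j+2+o(1))t$.
\end{remark}

\section{Numerical results}

Our sharp upper bounds are asymptotic, but Theorem~\ref{thm:lower} holds for all parameters. Table~\ref{tab:compare} compares the least $n$ satisfying (\ref{eq:ball}) with the lower bounds listed in \cite[Table 3]{OHRS}.

\begin{table}[h!]
\small
\centering
\begin{tabular}{|c|cc|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{$t=2$, $r=2$} & \multicolumn{2}{c|}{$t=2$, $r=3$}
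 & \multicolumn{2}{c|}{$t=3$, $r=3$} & \multicolumn{2}{c|}{$t=2$, $r=5$}\\
$k$ & \cite{OHRS} & (\ref{eq:ball}) & \cite{OHRS} & (\ref{eq:ball})
    & \cite{OHRS} & (\ref{eq:ball}) & \cite{OHRS} & (\ref{eq:ball})\\
\hline
10 & 33 & 64 & 15 & 23 & 15 & 27 & 11 & 13\\
12 & 65 & 128 & 22 & 37 & 23 & 42 & 13 & 17\\
15 & 183 & 362 & 42 & 74 & 43 & 84 & 18 & 25\\
\hline
\end{tabular}
\caption{Lower bounds on $N_r(k,t)$.}
\label{tab:compare}
\end{table}

\section{Conclusions}

For fixed locality $r\ge2$ and growing dimension, we found the leading term of the minimum length of binary linear functional batch codes outside the $r-2$ critical orders of the batch size. In all these cases, lower bounds that use only equal queries are asymptotically attained by codes that serve every batch. The leading constant at the critical orders is open. The first such case is $r=3$ with $t=\Theta(2^{k/2})$, where Theorem~\ref{thm:converse} shows that the formula $(6t2^k)^{1/3}$ no longer holds.

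\begin{thebibliography}{99}
\small

\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. 36th ACM STOC}, pp. 262--271, 2004.

\bibitem{ZEY} Y. Zhang, T. Etzion, and E. Yaakobi, ``Bounds on the length of functional PIR and batch codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, pp. 4917--4934, 2020.

\bibitem{EZ} I. B. Essayag and A. L. Zabokritskiy (Yohananov), ``The functional batch conjecture and its extension to all finite fields,'' arXiv:2611.34382.

\bibitem{KRS} A. B. Kilic, A. Ravagnani, and F. Salizzoni, ``The length of functional batch and PIR codes,'' arXiv:2508.02586.

\bibitem{LR} J. Lember and A.-E. Riet, ``Equal requests are asymptotically hardest for data recovery,'' in \emph{Proc. IEEE ISIT}, 2024.

\bibitem{OHRS} K. Oksner, H. D. L. Hollmann, A.-E. Riet, and V. Skachek, ``On the minimum length of functional batch codes with small recovery sets,'' arXiv:2601.12302.

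\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, pp. 148--188, Cambridge Univ. Press, 1989.

\bibitem{Kahn} J. Kahn, ``A linear programming perspective on the Frankl--R\"odl--Pippenger theorem,'' \emph{Random Structures Algorithms}, vol. 8, pp. 149--157, 1996.

\bibitem{Cov} ``Asymptotically optimal binary linear coverings,'' preprint, version 1.0, December 2026, \url{https://github.com/Jz-zzz123/Green-open-problem-40}.

\bibitem{KK} J. Kohlmeyer and L. Kruer, ``Asymptotically optimal binary linear covering codes of radius two,'' preprint, September 2026.

\bibitem{LLL} S. Li, Y. Li, and G. Luo, ``Asymptotically optimal difference bases in finite abelian groups,'' arXiv:2612.50646.

\bibitem{Liu} M. Liu, ``The minimum density of binary covering codes,'' arXiv:2612.45940.

\bibitem{Nil} W. Nilsson, ``Asymptotically optimal binary Hamming coverings at every length,'' certXiv:2612.00134v4, December 2026.

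\bibitem{JS} X. Jia and J. Shen, ``Nathanson's deletion problem and bases for finite cyclic groups,'' arXiv:2612.35261.

\bibitem{Zab} A. L. Zabokritskiy (Yohananov), ``A proof of the Balister--Gy\H{o}ri--Schelp conjecture on perfect matchings with prescribed differences,'' arXiv:2611.32557.

\bibitem{DGMP} A. A. Davydov, M. Giulietti, S. Marcugini, and F. Pambianco, ``Linear nonbinary covering codes and saturating sets in projective spaces,'' arXiv:0904.3835.

\end{thebibliography}

\end{document}
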